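# A Counting Proof of FDR Control for Online Conformal Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening a stream of candidates often requires decisions that cannot be withdrawn. For this setting, Liu, Xi, Vong and Wei proposed OCS-ARC, whose main guarantee is control of the false discovery rate (FDR) at every timestep. We give a short proof of that guarantee from the definitions. After averaging over which of $n+1$ exchangeable scores belongs to the candidate, the bound follows from a one-line count. The proof needs no positive-dependence theorem, no super-uniformity lemma and no conditional distribution of ranks. One argument covers the i.i.d., exchangeable and multivariate theorems, with unequal weights and randomized $p$-values. It also removes the no-ties assumption from the exchangeable theorem.

## 1 Introduction

In hiring and in compound screening, a predictive model decides which candidates receive an expensive follow-up. *Conformal selection* (Jin & Candès, 2023) limits the expected fraction of wasted follow-ups by passing conformal $p$-values to the Benjamini–Hochberg (BH) procedure. Liu et al. (2025) adapt it to sequential, irreversible decisions through the online BH procedure of Fischer, Xu & Ramdas (2024). Their main result is that the resulting method, OCS-ARC, controls the FDR at each timestep. It is stated for i.i.d. data (their Theorem 6), exchangeable data (Theorem 7) and multivariate responses (Theorem 11).

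The difficulty is that all the $p$-values share one calibration set. Earlier proofs handle this dependence in three ways.

- **Positive dependence.** One shows that an oracle $p$-value is valid, proves positive regression dependence on a subset (PRDS), and converts PRDS into an FDR bound. Liu et al. prove Theorems 6 and 11 this way, citing Jin & Candès (2023) and Blanchard & Roquain (2008). For proofs of PRDS, see Bates et al. (2023), Marandon et al. (2024), Angelopoulos et al. (2024) and Deng & Fu (2026).
- **Proxy $p$-values.** One replaces the other candidates' $p$-values by symmetric proxies and shows that the selection set is unchanged (Jin & Candès, 2023). Liu et al. follow this route for Theorem 7. The invariance holds for ordinary BH, but can fail for the unequal weights of online BH (Example 2).
- **Conditioning on a marked sample.** Choi (2026, Appendix D) separates tied scores with auxiliary random marks, sorts them, conditions on the unordered marked sample, and varies the candidate's rank. This is the closest argument to ours. It treats i.i.d. null scores, equal weights and non-randomized $p$-values.

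In this work, we bound each candidate's contribution to the FDR by the expected average of $n+1$ explicit numbers, and we bound their sum pointwise. Dependence, ties and randomization are all handled by that one inequality. No external result is used, not even the validity of a single conformal $p$-value.

## 2 Preliminary

**Problem Setup.** We are given calibration data $(\boldsymbol X_i,Y_i)_{i=1}^n$. Test points $(\boldsymbol X_{n+j},Y_{n+j})_{j=1}^T$ arrive one at a time, each with a hidden response and a pre-defined threshold $c_j$. Write $[t]=\{1,\dots,t\}$ and $\mathcal H_t^0=\{j\in[t]:Y_{n+j}\le c_j\}$. The error rate of a selection set $\mathcal R_t\subseteq[t]$ is

$$
\mathrm{FDR}_t=\mathbb E\left[\frac{|\mathcal R_t\cap\mathcal H_t^0|}{|\mathcal R_t|}\right],\qquad 0/0:=0 .
$$

**Conformal Selection.** Fix a real-valued score function $V$. Put $V_i=V(\boldsymbol X_i,Y_i)$ for $i\in[n+T]$, and call $\hat V_{n+j}=V(\boldsymbol X_{n+j},c_j)$ the *test score* of candidate $j$. Let $U_1,\dots,U_T$ be i.i.d. uniform on $[0,1]$ and independent of the data. The conformal $p$-values are

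$$
p_j=\frac1{n+1}\left[U_j+\sum_{i=1}^n\Big(\mathbb 1\{V_i<\hat V_{n+j}\}+U_j\,\mathbb 1\{V_i=\hat V_{n+j}\}\Big)\right]. \tag{1}
$$

**Definition 1.** The score $V$ is *monotone* if $y\mapsto V(\boldsymbol x,y)$ is nondecreasing for every $\boldsymbol x$.

**Accept-to-reject changes procedure.** Fix a level $q\in(0,1)$ and online BH weights $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. Call $k\in\{0,\dots,t\}$ *feasible* at time $t$ if at least $k$ indices $j\in[t]$ satisfy $p_j\le kq\gamma_j$. OCS-ARC computes

$$
k_t^*=\text{the largest feasible }k,\qquad \mathcal R_t=\{j\in[t]:p_j\le k_t^*q\gamma_j\}. \tag{2}
$$

In particular, $|\mathcal R_t|\ge k_t^*$. As Liu et al. observe, a feasible $k$ stays feasible at later times. Hence $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$, which is the accept-to-reject changes (ARC) property.

With unequal weights, candidates are not selected in the order of their scores. The next example shows how this obstructs the proxy argument.

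**Example 2.** Appendix C.3 of Liu et al. takes every $U_j=1$ and uses the proxies

$$
p_\ell^{(j)}=\frac{\sum_{i=1}^n\mathbb 1\{V_i\le\hat V_{n+\ell}\}+\mathbb 1\{V_{n+j}\le\hat V_{n+\ell}\}}{n+1},\qquad \ell\ne j .
$$

It asserts that if $j$ is falsely selected, then substituting these proxies and computing $p_j$ from $V_{n+j}$ leaves $\mathcal R_t$ unchanged.

Take $n=9$, $t=2$, $q=0.2$ and $(\gamma_1,\gamma_2)=(0.8,0.2)$. Let $V(x,y)=y-x$ and $c_1=c_2=0$, with all $X_i,Y_i$ independent standard normal. With positive probability,

$$
\hat V_{n+2}<V_{n+1}<\hat V_{n+1}<\min_{i\le n}V_i .
$$

On this event, candidate 1 is null and $p_1=p_2=0.1$. Since $q\gamma_1=0.16$ and $2q\gamma_2=0.08$, we get $\mathcal R_2=\{1\}$. The substitution for $j=1$ gives the $p$-values $(0.1,0)$, for which both candidates are selected.

Our proof therefore compares selection counts by an inequality.

## 3 Method

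The proof treats one candidate $j$ at a time, in three steps.

1. **Reduction:** Set $p_j$ to zero in the selection count and integrate out $U_j$.
2. **Averaging:** Let each of the $n+1$ scores $V_1,\dots,V_n,V_{n+j}$ play the candidate, with the other $n$ serving as calibration scores.
3. **Counting:** Take the largest score that has a chance of being selected. Its own selection condition bounds the sum over all $n+1$ choices.

**Theoretical guarantee.** These steps use only two properties of the scores.

**Theorem 3.** *Suppose that for every $j\in[T]$:*

*(a) $V_{n+j}\le\hat V_{n+j}$ whenever $j\in\mathcal H_T^0$;*

*(b) $V_1,\dots,V_n,V_{n+j}$ are exchangeable conditionally on $(\hat V_{n+\ell})_{\ell\in[T]\setminus\{j\}}$.*

*Then the sets in (2) satisfy $\mathrm{FDR}_t\le q\sum_{j=1}^t\gamma_j\le q$ for every $t\in[T]$.*

The complete proof is in Appendix A.1. Theorems 6 and 7 of Liu et al. are special cases, and the second no longer needs its no-ties assumption (Appendix A.2).

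**Theorem 4.** *Let $V$ be monotone. If the calibration and test data are i.i.d., or more generally if (b) holds for every $j$, then OCS-ARC satisfies $\mathrm{FDR}_t\le q$ for every $q\in(0,1)$ and $t\in[T]$.*

**Remark 5.** Several ideas in the proof are borrowed.

- Setting one $p$-value to zero is the standard leave-one-out step for BH (see, e.g., Ferreira & Zwinderman, 2006). Liu et al. and Choi also use it.
- Assigning a larger score to the candidate raises the other $p$-values. This observation underlies the arguments of Marandon et al., Angelopoulos et al. and Choi.
- Bounding a sum through its last contributing index is the usual way to validate a rank test, as in Harrison (2012, Lemma 3).

Our contribution is to combine them through the fractional counts $w_i$ in inequality (5), a finite analogue of the super-uniformity lemma of Blanchard & Roquain. This inequality replaces all three components of the PRDS route. Compared with Choi's argument, it dispenses with the marks, the sorting and the conditional law of the rank. It also covers the randomized $p$-values that OCS-ARC uses.

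**Extension to multivariate conformal selection.** For vector responses, fix a target region $R$ and points $\boldsymbol r_j\in R$. Put $\mathcal H_t^0=\{j\in[t]:\boldsymbol Y_{n+j}\notin R\}$ and $\hat V_{n+j}=V(\boldsymbol X_{n+j},\boldsymbol r_j)$. Equations (1) and (2) then define mOCS-ARC. Theorem 3 applies unchanged, because its proof uses the null set and the test scores only through (a) and (b).

**Definition 6** (Bai et al., 2025)**.** The score $V$ is *regional monotone* if $V(\boldsymbol x,\boldsymbol y)\le V(\boldsymbol x,\boldsymbol y')$ for all $\boldsymbol x$, all $\boldsymbol y\notin R$ and all $\boldsymbol y'\in R$.

**Theorem 7.** *If $V$ is regional monotone and the calibration and test data are i.i.d., then mOCS-ARC satisfies $\mathrm{FDR}_t\le q$ for every $q\in(0,1)$ and $t\in[T]$.*

This is Theorem 11 of Liu et al. It is derived in Appendix A.2.

## 4 Conclusion

The three FDR guarantees for OCS-ARC follow from one counting inequality. When the selection counts in that inequality are constant, it reduces to the familiar proof that a single smoothed conformal $p$-value is valid (Vovk et al., 2005). Beyond the leave-one-out step, FDR control requires just one more fact: raising a calibration score cannot reduce the number of selections.

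## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3

**Theorem A.1** (Restatement of Theorem 3)**.** *If (a) and (b) hold for every $j$, then $\mathrm{FDR}_t\le q\sum_{j=1}^t\gamma_j$ for every $t\in[T]$.*

*Proof.* The $i$-th summand in (1) is $1$, $U_j$ or $0$ according as $V_i$ is below, equal to or above the test score. So lowering the test score, or raising a calibration score, cannot increase a $p$-value. Lowering $p$-values preserves feasibility, so it cannot decrease $k_t^*$.

Fix $j\in[t]$, and write $a=q\gamma_j$ and $V_0=V_{n+j}$. It suffices to show that

$$
F_j:=\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R_t\cap\mathcal H_t^0\}}{|\mathcal R_t|}\right]\le a,
$$

since $\mathrm{FDR}_t=\sum_{j\le t}F_j$. With $i$ and $l$ ranging over $\{0,\dots,n\}$, define:

- $K_i$, the value of $k_t^*$ when $p_j$ is replaced by $0$ and the other $p$-values are computed from the calibration scores $(V_l)_{l\ne i}$. The zero makes $k=1$ feasible, so $K_i\ge1$.
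- $h_i(u)=\#\{l:V_l<V_i\}+u\cdot\#\{l:V_l=V_i\}$.
- $w_i$, the length of $\{u\in[0,1]:h_i(u)\le(n+1)aK_i\}$. This set is either empty or equal to $[0,w_i]$.

**Reduction.** Suppose $j\in\mathcal R_t$. Since $K_0\ge k_t^*$, we have $p_j\le ak_t^*\le aK_0$. Thus $K_0$ stays feasible when $p_j$ is restored, and so $K_0=k_t^*\le|\mathcal R_t|$.

If also $j\in\mathcal H_t^0$, then $V_0\le\hat V_{n+j}$ by (a). Lowering the test score to $V_0$ in (1) gives $h_0(U_j)\le(n+1)p_j\le(n+1)aK_0$. As $U_j$ is independent of $(h_0,K_0)$,

$$
F_j\le\mathbb E\left[\frac{\mathbb 1\{h_0(U_j)\le(n+1)aK_0\}}{K_0}\right]=\mathbb E\left[\frac{w_0}{K_0}\right]. \tag{3}
$$

**Averaging.** The ratio $w_0/K_0$ is a function of $V_0,\dots,V_n$ and $(\hat V_{n+\ell},U_\ell)_{\ell\ne j}$. Swapping $V_0$ with $V_i$ turns it into $w_i/K_i$. By (b) and the independence of the $U_\ell$ from the data, the swap preserves the joint law of these variables. Hence

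$$
\mathbb E\left[\frac{w_0}{K_0}\right]=\frac1{n+1}\,\mathbb E\left[\sum_{i=0}^n\frac{w_i}{K_i}\right]. \tag{4}
$$

**Counting.** If every $w_i$ is zero, so is the sum. Otherwise, choose $m$ with the largest $V_m$ subject to $w_m>0$.

- If $V_i>V_m$, then $w_i=0$.
- If $V_i=V_m$, then $K_i=K_m$ and $w_i=w_m$.
- If $V_i<V_m$, then $w_i\le1$ and $K_i\ge K_m$. Indeed, up to order, $(V_l)_{l\ne i}$ is obtained from $(V_l)_{l\ne m}$ by raising the entry $V_i$ to $V_m$.

Therefore

$$
\sum_{i=0}^n\frac{w_i}{K_i}\le\frac{\#\{i:V_i<V_m\}+w_m\cdot\#\{i:V_i=V_m\}}{K_m}=\frac{h_m(w_m)}{K_m}\le(n+1)a, \tag{5}
$$

where the last step is the definition of $w_m$. Equations (3)–(5) give $F_j\le a$. $\square$

The same proof covers the non-randomized $p$-values, in which every $U_j=1$. One only replaces the definition of $w_i$ by $w_i=\mathbb 1\{h_i(1)\le(n+1)aK_i\}$.

### A.2 Proof of Theorems 4 and 7

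**Theorem A.2** (Restatement of Theorems 4 and 7)**.** *We have $\mathrm{FDR}_t\le q$ for OCS-ARC with a monotone score, under i.i.d. data or under (b). The same holds for mOCS-ARC with a regional monotone score under i.i.d. data.*

*Proof.* We check the hypotheses of Theorem 3. A null candidate has $Y_{n+j}\le c_j$ in the univariate case, and has $\boldsymbol Y_{n+j}\notin R$ with $\boldsymbol r_j\in R$ in the multivariate case. So (a) follows from Definition 1 or Definition 6, respectively.

For i.i.d. data, the scores $V_1,\dots,V_n,V_{n+j}$ are i.i.d. and independent of the other test points, which determine $(\hat V_{n+\ell})_{\ell\ne j}$. This gives (b). $\square$
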